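# Inverse Reinforcement Learning without a Third Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

Resetting the learner to states from expert demonstrations makes inverse reinforcement learning (IRL) efficient when the policy class contains the expert. We ask how many resets each demonstration should receive when it does not. Suppose that some policy in the class reproduces the expert's state-action visitation probabilities to relative error $\eta$ over a horizon $T$. With polynomially many demonstrations and rollouts, the largest $\eta$ at which one can compete with that policy is, up to logarithms, $T^{-1/2}$ with no resets, $T^{-1/3}$ with one reset per demonstration, and $T^{-1/4}$ with two. Unlimited resets to every state ever seen leave the threshold at $T^{-1/4}$. Thus the first and second resets can each save exponentially many interactions, and further resets do not move the threshold. Our algorithms assume no policy completeness, value function class, or structure in the dynamics. Our lower bounds hold for all learners.

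## 1. Introduction

IRL imitates an expert by alternating between choosing a reward that separates the learner from the expert and optimizing that reward. The second step is a reinforcement learning problem and can take exponentially many interactions. Swamy et al. (2023) remove this cost by starting rollouts at expert states. Their algorithms, `MMDP` and `NRMM`, draw a fresh expert state for every rollout. An implementation, by contrast, stores a few demonstrations and returns to them again and again. Is this reuse only a way to save data, or does a second visit reveal something that fresh demonstrations cannot?

The distinction is invisible in the two standard regimes. If the expert lies in the policy class, behavioral cloning is already sample-efficient (Foster et al., 2024). If nothing relates the expert to the class, efficient IRL is impossible (Espinosa-Dice et al., 2025). We study the range in between, where some policy in the class matches the expert's visitation probabilities to relative error $\eta$. Once $\eta\gg T^{-1/2}$, that policy and the expert can have almost disjoint distributions over whole trajectories.

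The table summarizes our answer. Returns lie in $[0,1]$, the *excess gap* is the learner's imitation gap minus that of the matching policy, and the middle column is for $\eta=T^{-\alpha}$ with $0<\alpha<1/2$.

| Resets per demonstration | Optimal excess gap at polynomial budget | Threshold for $\eta$ |
|---|---|---|
| 0 | $\Theta(1)$ | $T^{-1/2}$ |
| 1 | $\tilde\Theta(\min\{1,\eta^3T\})$ | $T^{-1/3}$ |
| 2 | $\tilde\Theta(\min\{1,\eta^2\sqrt T\})$ | $T^{-1/4}$ |
| Unlimited, to any state seen | $\tilde\Theta(\min\{1,\eta^2\sqrt T\})$ | $T^{-1/4}$ |

These exponents have a common explanation. A cloned policy can stand in for the matching policy, through importance weights, for about $1/\eta^2$ steps. Covering the horizon therefore takes about $\eta^2T$ pieces, and joining two pieces at an expert state costs $\eta$. ***With one reset these costs add linearly, and with two they add in quadrature.***

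We make three contributions.

**1. We settle the cases of zero resets and one reset.** Our algorithm `RELAY` passes control between policies at a rate set by their disagreement with a cloned policy. A lower bound matches its tradeoff between budget and error up to a logarithm.

**2. We show that a second reset helps and a third does not.** Our algorithm `TWICE` uses a second rollout to give more weight to expert states from which the learner does badly. Up to logarithms, no learner with unrestricted resets has a better worst-case guarantee.

**3. We determine when efficient IRL can avoid compounding errors.** Swamy et al. (2023) ask whether polynomial interaction can be combined with the linear-in-horizon error of traditional IRL. In our setting the answer changes at $\eta=T^{-1/2}$.

## 2. Related Work

Policy search from a reset distribution goes back to Kakade and Langford (2002), Bagnell et al. (2003), and Ross and Bagnell (2014). Our outer loop is that of `NRMM(BR)` (Swamy et al., 2023). Its analysis, followed by a change of measure, gives excess gap $O(\eta T)$ in our setting. Espinosa-Dice et al. (2025) extend reset-based IRL to misspecified classes under a policy completeness condition, which we do not need.

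Rohatgi et al. (2025) show that robust behavioral cloning attains the best trajectory-level Hellinger distance in the class, up to a constant. Here that gives a gap of $O(\eta\sqrt T)$, which `TWICE` improves by a factor of $\eta$. Zhang et al. (2026) study the benefit of querying a non-realizable expert. Our expert only supplies demonstrations.

The closest results on access models are due to Krishnamurthy et al. (2025) and Li (2026). They prove exponential lower bounds for proper learners that draw a fresh reset state for each rollout, under constant density ratios. Krishnamurthy et al. also show that adding a local simulator makes Block MDPs with pushforward coverage tractable. Revisiting states is therefore already known to help in a structured class. We treat arbitrary MDPs, let the density ratio tend to one, and count the visits needed. Our lower bounds must also survive full demonstrations, with actions, from an expert that nearly matches the target policy. We borrow random state labels from Sekhari et al. (2021), and Li's idea of repeating a key across blocks so that each block cancels the signal from the previous one.

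Our algorithms also use familiar parts. Screening is a minimum-distance tournament in the style of Yatracos (1985). `RELAY` combines options (Sutton et al., 1999), specialist weighting (Freund et al., 1997), and the cutting of importance weights (Munos et al., 2016). Li's `BlockPSDP` is a fixed-length relative. `TWICE` combines double sampling (Baird, 1995) with a total-variance argument (Azar et al., 2013). Repeated rollouts from one state are used for variance reduction by Schulman et al. (2015).

## 3. Counting Resets in Inverse RL

### 3.1 Inverse RL with an (Almost) Realizable Expert

Consider an unknown finite MDP with horizon $T\ge2$, $A\ge2$ actions, and states partitioned into layers $\mathcal S_1,\dots,\mathcal S_T$. The learner knows a finite class $\Pi$ of stochastic Markov policies and a finite class $\mathcal F$ of rewards $f:\mathcal S\times\mathcal A\to[0,1/T]$. For rewards in $[-1,1]$, multiply all gaps below by $2T$.

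Write $J(\pi,f)$ for the expected return and $\pi_E$ for the Markov expert. We use the moment-matching objective (Swamy et al., 2021)
$$\mathrm{Gap}(\pi)=\max_{f\in\mathcal F}\;J(\pi_E,f)-J(\pi,f).$$

Let $d^\pi(s)$ and $\rho^\pi(s,a)$ be the probabilities that $\pi$ visits $s$ and $(s,a)$. Each sums to $T$. Superscripts $E$ and $\star$ refer to the expert and to an unknown comparator $\pi^\star\in\Pi$. The *excess gap* of $\pi$ is $\mathrm{Gap}(\pi)-\mathrm{Gap}(\pi^\star)$.

**Definition 3.1 (Matching).** The policy $\pi^\star$ is an *$\eta$-match* if $|\rho^\star-\rho^E|\le\eta(\rho^\star+\rho^E)$ at every state-action pair.

Our lower bounds hold under this pointwise condition. Our upper bounds need only an averaged version. For nonnegative vectors $p,q$, let
$$D_j(p,q)=\sum_x\frac{|p(x)-q(x)|^j}{(p(x)+q(x))^{j-1}},$$
with $0/0=0$. An $\eta$-match satisfies
$$D_j(\rho^\star,\rho^E)\le2\eta^jT\qquad\text{and}\qquad\mathrm{Gap}(\pi^\star)\le\eta.\tag{1}$$

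**Definition 3.2 (Reset Learners).** A learner may adaptively request fresh demonstrations, which are complete state-action trajectories of $\pi_E$, and perform rollouts.

- An *$r$-reset learner* starts each rollout from the initial distribution or from a state of a demonstration. It uses each demonstration for at most $r$ rollouts.
- An *$\infty$-reset learner* may restart from any state it has ever seen, as often as it likes.

The *budget* is the total number of demonstrations and rollouts. The output may be any randomized, history-dependent policy, and it is executed without a simulator.

Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants, $\epsilon,\delta\in(0,1)$, and $\iota=\log(2|\Pi||\mathcal F|/\delta)$.

### 3.2 A Shared Outer Loop

With $r\in\{0,1,2\}$ resets we work with the divergence of order $j=r+2$. Our algorithms take a bound $\kappa\ge D_j(\rho^\star,\rho^E)$ as input. We assume $\kappa\ge\epsilon^2$, since enforcing this changes our bounds by $O(\epsilon)$. If $\kappa$ is unknown, one can try a geometric grid and keep the output with the smallest estimated gap.

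We first use the expert's actions to discard implausible policies.

**Lemma 3.3 (Screening).** *From $O(T^2\epsilon^{-4}\iota)$ demonstrations one can compute $\Pi_0\subseteq\Pi$ such that, with probability at least $1-\delta$, we have $\pi^\star\in\Pi_0$ and every convex combination $\pi$ of members of $\Pi_0$ satisfies*
$$\sum_s\big(d^\star(s)+d^E(s)\big)\,D_j\big(\pi^\star(s),\pi(s)\big)\lesssim\kappa.\tag{2}$$
[Proof: A.2]

Each method assigns a policy $\sigma_w$ to every distribution $w$ on $\Pi_0$, and a score $G_{w,f}:\Pi_0\to[-T,T]$ to every pair $(w,f)$.

> **Algorithm 1: Outer loop**
>
> Compute $\Pi_0$ and let $w_1$ be uniform on it. For $i=1,\dots,N$:
>
> 1. From fresh demonstrations and ordinary rollouts, find $f_i$ attaining $\mathrm{Gap}(\sigma_{w_i})$ to within $\epsilon$.
> 2. Estimate $G_{w_i,f_i}(\pi)$ to within $\epsilon$ for all $\pi\in\Pi_0$.
> 3. Obtain $w_{i+1}$ by an exponential-weights update with these gains.
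>
> Return the policy that draws $i$ uniformly and runs $\sigma_{w_i}$.

**Lemma 3.4 (Outer Loop).** *Suppose that $\pi^\star\in\Pi_0$ and that, for all $w$ and $f$,*
$$\sum_\pi w(\pi)G_{w,f}(\pi)=0,\qquad J(\pi^\star,f)-J(\sigma_w,f)\le G_{w,f}(\pi^\star)+\zeta.\tag{3}$$
*Then Algorithm 1 with $N=O(T^2\iota/\epsilon^2)$ has excess gap at most $\zeta+4\epsilon$.* [Proof: A.3]

`NRMM` scores a policy by its advantage on expert states, which gives $\zeta\le\|d^\star-d^E\|_1$. We now design scores with smaller $\zeta$ that can still be estimated.

### 3.3 Method 1: Relaying Control

Fix $r\in\{0,1\}$, an integer $k\ge1$, and any reference policy $\pi_0\in\Pi_0$. Define
$$h_\pi(s)=\tfrac12D_2\big(\pi(s),\pi_0(s)\big)\in[0,1],\qquad K=1+k\ln(T/\epsilon).$$
The *handover rate* is $\beta_\pi(s)=1$ on $\mathcal S_1$ and $\beta_\pi(s)=r\,h_\pi(s)/k$ elsewhere. Call $(s,a)$ a *jump* for $\pi$ if $\pi(a|s)>3\pi_0(a|s)$.

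A *leg* of $\pi$ begun at $s_t$ follows $\pi$ until it ends. At a later state $s_\tau$, the leg is *exhausted* if steps $t,\dots,\tau-1$ contain $k$ jumps or if $\sum_{i=t}^{\tau-1}h_\pi(s_i)\ge K$. The leg ends at $s_\tau$ if it is exhausted, and otherwise ends there with probability $\beta_\pi(s_\tau)$. Every leg ends by time $T+1$.

The `RELAY` policy $\sigma_w$ is a succession of legs. At the initial state, and at each state $s$ where a leg ends, it begins a leg of a policy drawn with probability proportional to $w(\pi)\beta_\pi(s)$. If all these weights vanish, it draws from $w$.

Let $V(s)$ be the expected remaining return under $f$ when a new leg is to be drawn at $s$. Let $Q(s,\pi)$ be the same quantity when that leg is a leg of $\pi$. The score is
$$G_{w,f}(\pi)=\sum_sd^E(s)\,\beta_\pi(s)\,\big(Q(s,\pi)-V(s)\big).\tag{4}$$
Legs are short enough to evaluate by importance sampling around $\pi_0$. The mismatch between $d^E$ and $d^\star$ is paid only at handovers.

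**Theorem 3.5 (`RELAY` Upper Bound).** *Let $r\in\{0,1\}$ and $D_{r+2}(\rho^\star,\rho^E)\le\kappa$. For every integer $k\ge1$, `RELAY` is an $r$-reset learner with budget $(AT/\epsilon)^{O(k)}\iota^2$. With probability at least $1-\delta$, its excess gap is*
$$O(\kappa/k+\epsilon).$$
*For an $\eta$-match this is $O(\eta^2T/k+\epsilon)$ with no resets and $O(\eta^3T/k+\epsilon)$ with one.* [Proof: A.4]

In our lower bounds, a *hard family* is a family of MDPs and experts with $A=2$, a single known reward, and a common class of at most $2^T$ policies, such that every instance has an $\eta$-match.

**Theorem 3.6 (Zero- and One-Reset Lower Bounds).** *There are absolute constants $c,C>0$ with the following property. Let $\eta\le1/2$, $M\ge T$, and $\eta^2T\ge C\log M$. For each $r\in\{0,1\}$ there is a hard family on which every $r$-reset learner with budget $M$ has worst-case expected excess gap at least*
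$$c\quad\text{if }r=0,\qquad\qquad c\min\Big\{1,\frac{\eta^3T}{\log M}\Big\}\quad\text{if }r=1.$$
[Proof: A.7]

The instance is a chain of noisy locks. A learner reset inside a lock can finish opening it, and might hope to learn the key backwards. However, the expert's states carry a slightly biased hidden coin, which makes failure pay exactly as much on average as success. A second rollout from the same state would reveal information about that coin.

### 3.4 Method 2: Resetting Twice

`TWICE` uses the Markov policy $\sigma_w(a|s)=\sum_\pi w(\pi)\pi(a|s)$. Let $V$ and $Q$ now be its usual value functions under $f$. Write $Z(s,a)=Q(s,a)-V(s)$ and $Z(s,\pi)=\sum_a\pi(a|s)Z(s,a)$. With $\lambda=\min\{1,\sqrt\kappa\}$, the score is
$$G_{w,f}(\pi)=\sum_sd^E(s)\,\big(1-\lambda V(s)\big)\,Z(s,\pi).\tag{5}$$
This is the `NRMM` score with one extra factor. It multiplies two conditional expectations at the same state, so two rollouts give an unbiased estimate.

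To see why the factor helps, note that a small error in the reset distribution does much harm only if the advantages along $\pi^\star$ are large in magnitude. Since $V$ is bounded, it can make many large moves only by repeatedly reverting, rising when it is low and falling when it is high. The factor $1-\lambda V$ credits $\pi^\star$ for this reversion, and the credit pays for the change of measure.

**Theorem 3.7 (`TWICE` Upper Bound).** *Let $D_4(\rho^\star,\rho^E)\le\kappa$. `TWICE` is a $2$-reset learner with budget $\tilde O(A^2T^4\iota^2/\epsilon^4)$. With probability at least $1-\delta$, its excess gap is*
$$O(\sqrt\kappa+\epsilon).$$
*For an $\eta$-match this is $O(\eta^2\sqrt T+\epsilon)$.* [Proof: A.5]

One might expect three resets to lead to $D_5$. The pattern stops at two.

**Theorem 3.8 (Unlimited-Reset Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $\eta\le1/2$, $M\ge T$, and $\eta^2T\ge C\log^3M$. There is a hard family with $\mathrm{Gap}(\pi^\star)=0$ on which every $\infty$-reset learner with budget $M$ has worst-case expected gap at least*
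$$c\min\Big\{1,\frac{\eta^2\sqrt T}{\log^{3/2}M}\Big\}.$$
[Proof: A.8]

Here the agent walks through a randomly colored landscape in which one secret cell is slightly biased. The state is the landscape *as seen from the agent*, so policies that travel to very different places have nearly the same state distribution. The learner can probe any state as often as its budget allows, but it learns nothing about the secret until it hits that cell.

## 4. When Are Both Worlds Available?

Comparing the four theorems gives the thresholds.

**Corollary 4.1 (Reset Thresholds).** *Let $\eta=T^{-\alpha}$ for fixed $\alpha>0$. Put $\alpha_0=1/2$, $\alpha_1=1/3$, and $\alpha_r=1/4$ for $2\le r\le\infty$.*

- *If $\alpha>\alpha_r$, an $r$-reset learner with budget $\mathrm{poly}(T,A,\iota)$ has vanishing excess gap against any $\eta$-match.*
- *If $\alpha<\alpha_r$, every $r$-reset learner needs budget $\exp(T^{\Omega(1)})$ to bring its worst-case expected excess gap below an absolute constant.*

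*Proof.* For the first claim, take $k=1$ and $\epsilon=1/T$ in Theorems 3.5 and 3.7. For the second, apply Theorems 3.6 and 3.8 with $\log M$ a small constant multiple of $T^{1-2\alpha}$, $T^{1-3\alpha}$, and $T^{(1-4\alpha)/3}$, respectively. ∎

For example, at $\eta=T^{-0.3}$ a learner that uses each demonstration once needs budget $\exp(\Omega(T^{0.1}))$. A learner that uses each one twice needs only a polynomial budget.

By (1), traditional IRL with unrestricted interaction attains gap $O(\eta)$, which is linear in the horizon for unnormalized rewards. Swamy et al. (2023) propose `FILTER`, a mixture of expert and ordinary resets, with the aim of keeping this accuracy at lower cost.

**Corollary 4.2 (Avoiding Compounding).** *Let $\eta=T^{-\alpha}$ for fixed $\alpha>0$, and suppose $\Pi$ contains an $\eta$-match. If $\alpha\ge1/2$, a one-reset learner attains gap $O(\eta)$ with polynomial budget. If $\alpha<1/2$, no $\infty$-reset learner guarantees this.*

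*Proof.* If $\alpha\ge1/2$, then $\eta^3T\le\eta$, and we apply Theorem 3.5 with $k=1$ and $\epsilon=\eta$. Otherwise the bound of Theorem 3.8, divided by $\eta$, diverges for every polynomial $M$. ∎

In particular, the negative half applies to `FILTER` under every annealing schedule.

## 5. Discussion

Reusing a demonstration gives information that polynomially many fresh ones cannot replace, and two rollouts already give the optimal worst-case rate. The gain concerns mismatch that is spread thinly over many state-action pairs. If the mismatch lies where the density ratio is far from one, then $D_2$, $D_3$ and $D_4$ are comparable and our bounds show no such hierarchy.

Our results count demonstrations and interactions. The algorithms enumerate $\Pi$ and return policies outside it, and we have not tested them empirically. An oracle-efficient form of screening would be the main step toward a practical `TWICE`. We also leave open the logarithmic gaps and the exact rates when $\eta^2T$ is at most polylogarithmic. Finally, the lower bounds use very large state spaces and do not cover policies that call a simulator at test time.

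## A. Proofs

### A.1 Divergence Lemma

**Lemma A.1.** *Fix $j\in\{2,3,4\}$ and let $\psi(p,q)=|p-q|^j/(p+q)^{j-1}$ for $p,q\ge0$. For all $x\in[0,1]$:*

*(a) $|p-q|\,x^{j-1}\le\frac14px^j+9^{j-1}\psi(p,q)$.*

*(b) $qx\le\frac54px+9^{j-1}\psi(p,q)$.*

*(c) $\psi$ is jointly convex and subadditive, and $\psi(p,q)\lesssim\psi(p,p')+\psi(p',q)$ for all $p'\ge0$.*

*Proof.* (a) Let $v=|p-q|/(p+q)$. If $x\le9v$, the second term suffices. Otherwise $v<x/9\le1/9$, so $p+q\le\frac94p$ and $(p+q)vx^{j-1}\le\frac14px^j$.

(b) Write $qx\le px+|p-q|x^{(j-1)/j}$ and apply (a) to $x^{1/j}$.

(c) The function $\psi$ is the perspective of $|\cdot|^j$ composed with a linear map. It is therefore convex and positively homogeneous, hence subadditive. If $p=y^j\ge q=z^j$, then
$$y^{j-1}(y-z)\le p-q\le jy^{j-1}(y-z),\qquad y^j\le p+q\le2y^j.$$
So $\psi(p,q)$ is within constant factors of $|p^{1/j}-q^{1/j}|^j$, which gives the last claim. ∎

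Put $\Delta(\pi,\pi')=\sum_sd^E(s)D_j(\pi(s),\pi'(s))$. Part (c) gives
$$D_j(d^\star,d^E)\le\kappa,\qquad\Delta(\pi^\star,\pi_E)\lesssim D_j(d^E\pi^\star,d^\star\pi^\star)+D_j(\rho^\star,\rho^E)\le2\kappa.\tag{6}$$

### A.2 Proof of Lemma 3.3

For $\pi,\pi'\in\Pi$, define functions of $(s,a)$ by $u=(\pi-\pi')/(\pi+\pi')$ and $\phi=\operatorname{sgn}(u)|u|^{j-1}$. Let
$$S(\pi,\pi')=\sum_sd^E(s)\big\langle\pi(s)-\pi_E(s),\phi(s,\cdot)\big\rangle-\tfrac14\Delta(\pi,\pi').$$
This is the expectation of a known function of one demonstration, bounded by $3T$. Since $\kappa\ge\epsilon^2$, Hoeffding's inequality gives estimates $\hat S$ accurate to $\kappa$ for all pairs, with the stated sample size and probability.

Apply Lemma A.1(a) with $p=\pi^\star(a|s)$, $q=\pi_E(a|s)$ and $x=|u|$. Together with (6), it shows that for every $\pi'$,
$$S(\pi^\star,\pi')\le9^{j-1}\Delta(\pi^\star,\pi_E)\le C_0\kappa,$$
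where $C_0$ is an absolute constant. Hence $\pi^\star$ belongs to
$$\Pi_0=\{\pi:\hat S(\pi,\pi')\le(C_0+1)\kappa\text{ for all }\pi'\in\Pi\}.$$

Swapping $\pi$ and $\pi'$ negates $\phi$, so $S(\pi,\pi')+S(\pi',\pi)=\frac12\Delta(\pi,\pi')$. Thus $\Delta(\pi^\star,\pi)\le4(C_0+2)\kappa$ for all $\pi\in\Pi_0$. Convexity extends this to convex combinations. Finally, Lemma A.1(b) with $x=\frac12D_j(\pi^\star(s),\pi(s))$, together with (6), transfers the bound from $d^E$ to $d^\star$. ∎

### A.3 Proof of Lemma 3.4

Write $G_i=G_{w_i,f_i}$. The choice of $f_i$ and (3) give
$$\mathrm{Gap}(\sigma_{w_i})\le J(\pi_E,f_i)-J(\sigma_{w_i},f_i)+\epsilon\le\mathrm{Gap}(\pi^\star)+G_i(\pi^\star)+\zeta+\epsilon.$$
Clip the estimates $\hat G_i$ to $[-T,T]$. Exponential weights has average regret $O(T\sqrt{\log|\Pi|/N})$ on any such sequence (Freund and Schapire, 1997), and we choose $N$ to make this at most $\epsilon$. Since $\langle w_i,G_i\rangle=0$,
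$$\frac1N\sum_iG_i(\pi^\star)\le\frac1N\sum_i\langle w_i,\hat G_i\rangle+2\epsilon\le3\epsilon.$$
The gap of the returned mixture is at most the average of the gaps. ∎

Step 1 of Algorithm 1 uses no resets. By Hoeffding's inequality it costs $O(\epsilon^{-2}\log(2N|\mathcal F|/\delta))$ per round. It remains, for each method, to verify (3) and implement Step 2. We condition on the event of Lemma 3.3 and divide $\delta$ among all the estimates.

### A.4 Proof of Theorem 3.5

The rule for drawing legs gives $\sum_\pi w(\pi)\beta_\pi(s)(Q(s,\pi)-V(s))=0$ at every state. This proves the first part of (3). For the second, abbreviate $h=h_{\pi^\star}$ and $\beta=\beta_{\pi^\star}$.

**Telescoping.** Run $\pi^\star$ for an episode. Given the trajectory, mark each time $t\le T$ independently with probability $\beta(s_t)$, and also mark $T+1$. Time $1$ is always marked. With $V(s_{T+1})=0$, let
$$g(t,u)=\sum_{i=t}^{u-1}f(s_i,a_i)+V(s_u)-V(s_t).$$
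For a marked $t\le T$, let $t'$ be the next mark. Let $\tau\le t'$ be the first time after $t$ that is marked or at which a leg of $\pi^\star$ begun at $t$ is exhausted. Summing over marked $t\le T$,
$$\mathbb E\sum_tg(t,t')=J(\pi^\star,f)-J(\sigma_w,f),\qquad\mathbb E\sum_tg(t,\tau)=\sum_sd^\star(s)\beta(s)\big(Q(s,\pi^\star)-V(s)\big).$$
The first identity telescopes. The second holds because the path from $t$ to $\tau$ is distributed as a leg. Since $|g(t,t')-g(t,\tau)|\le\mathbf 1\{\tau<t'\}$, the two quantities differ by at most the expected number of marked $t$ with $\tau<t'$.

**Exhaustion is rare.** The intervals $[t,\tau)$ are disjoint, so the number exhausted by jumps is at most $1/k$ times the total number of jumps. At a jump, $(\pi^\star-\pi_0)/(\pi^\star+\pi_0)>1/2$, and so $\pi^\star\le2^j\psi(\pi^\star,\pi_0)$. By (2), the expected number of jumps is $O(\kappa)$.

Now consider exhaustion through $\sum h\ge K$.

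- If $r=0$, the only marked $t\le T$ is $1$. Markov's inequality and (2) bound the probability by $K^{-1}\sum_sd^\star(s)h(s)\lesssim\kappa/k$.
- If $r=1$, fix the trajectory and $t$, and let $u$ be minimal with $\sum_{i=t}^{u-1}h(s_i)\ge K$. Exhaustion requires that $u$ exist and that $t+1,\dots,u-1$ be unmarked. This has probability at most $e^{-(K-1)/k}=\epsilon/T$.

In both cases the expected number of marked $t$ with $\tau<t'$ is $O(\kappa/k+\epsilon)$.

**Change of measure.** We have $d^\star=d^E$ on $\mathcal S_1$, so replacing $d^\star$ by $d^E$ costs nothing when $r=0$. When $r=1$, Lemma A.1(a) with $j=3$ and $x=\sqrt h$ bounds the cost by
$$\frac1k\sum_s|d^\star(s)-d^E(s)|\,h(s)\le\frac1k\Big(\frac14\sum_sd^E(s)h(s)^{3/2}+81\kappa\Big).$$
Jensen's inequality under the action distribution $(\pi^\star(s)+\pi_0(s))/2$ gives $h(s)^{3/2}\le\frac12D_3(\pi^\star(s),\pi_0(s))$. By (2), the cost is $O(\kappa/k)$. Thus (3) holds with $\zeta=O(\kappa/k+\epsilon)$.

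**Estimation.** Let $\mu=(1-1/T)\pi_0+(1/T)\mathrm{Unif}(\mathcal A)$. For each $1\le t<\tau\le T+1$, start at the $t$-th state of a fresh demonstration, or from the initial distribution if $t=1$. Play $\mu$ through step $\tau-1$, and then play $\sigma_w$ starting with a new leg. Let $R$ be the return from step $t$, and set
$$W_\pi=e_\pi\prod_{i=t}^{\tau-1}\frac{\pi(a_i|s_i)}{\mu(a_i|s_i)}.$$
Here $e_\pi\in[0,1]$ is the probability that a leg of $\pi$ begun at $t$ ends exactly at $\tau$ along the observed path, which the learner can compute. Then
$$\sum_{t<\tau}\mathbb E[\beta_\pi(s_t)W_\pi R]=\sum_sd^E(s)\beta_\pi(s)Q(s,\pi).$$
The $V$ term of (4) is $\sum_t\mathbb E[\beta_\pi(s_t)R]$ for separate rollouts that play $\sigma_w$ immediately. Each demonstration is used at most once. If $r=0$, only $t=1$ contributes, and no resets occur.

It remains to bound $\mathbb EW_\pi^2$. Fix a state. At a jump, $\pi^2/(AT\mu)\le\pi\le2\pi-\pi_0$. At any other action, $\pi+\pi_0\le4\pi_0$, so
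$$\Big(1-\frac1T\Big)\frac{\pi^2}\mu\le2\pi-\pi_0+\frac{4(\pi-\pi_0)^2}{\pi+\pi_0}.$$
Summing over actions gives
$$\mathbb E_{a\sim\mu}\Big[\Big(\frac\pi\mu\Big)^2(AT)^{-\mathbf 1\{\text{jump}\}}\Big]\le\frac{1+8h_\pi(s)}{1-1/T}\le\frac{e^{8h_\pi(s)}}{1-1/T}.$$
Let $I$ be the number of jumps and $H$ the sum of $h_\pi$ over steps $t,\dots,\tau-1$. Iterating the last bound yields
$$\mathbb E\Big[(AT)^{-I}e^{-8H}\prod_{i=t}^{\tau-1}\frac{\pi(a_i|s_i)^2}{\mu(a_i|s_i)^2}\Big]\le(1-1/T)^{-T}\le4.$$
If $e_\pi>0$, then $I\le k$ and $H\le K+1$. Therefore $\mathbb EW_\pi^2\le4(AT)^ke^{8(K+1)}=(AT/\epsilon)^{O(k)}$.

Median-of-means estimates the mean of a variable with second moment at most $v\ge1$ to accuracy $\epsilon'$, with failure probability $\delta'$, from $O(v\log(2/\delta')/\epsilon'^2)$ samples (Lugosi and Mendelson, 2019). Apply it to each term with $\epsilon'=\epsilon/(2T^2)$. The same rollouts serve every $\pi$, so a union bound and Lemma 3.4 complete the proof. ∎

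### A.5 Proof of Theorem 3.7

We may assume $\kappa\le1$, since otherwise the bound on the gap is trivial. The first part of (3) follows from $Z(s,\sigma_w)=0$.

**A variance inequality.** Along a trajectory of $\pi^\star$, write $f_t=f(s_t,a_t)$, $V_t=V(s_t)$ and $X_t=f_t+V_{t+1}-V_t$. Then $\mathbb E[X_t\mid s_t,a_t]=Z(s_t,a_t)$. Since $f_t\ge0$ and $f_t+V_{t+1}\le1$,
$$2V_tX_t+X_t^2=(f_t+V_{t+1})^2-V_t^2\le V_{t+1}^2-V_t^2+2f_t.$$
Let $\Sigma=\sum_{s,a}\rho^\star(s,a)Z(s,a)^2$. Summing over $t$, taking expectations and applying Jensen's inequality gives
$$2\sum_sd^\star(s)V(s)Z(s,\pi^\star)+\Sigma\le2.$$
Also $\sum_sd^\star(s)Z(s,\pi^\star)=\mathbb E\sum_tX_t=J(\pi^\star,f)-J(\sigma_w,f)$. Hence
$$\sum_sd^\star(s)\big(1-\lambda V(s)\big)Z(s,\pi^\star)\ge J(\pi^\star,f)-J(\sigma_w,f)-\lambda+\frac\lambda2\Sigma.\tag{7}$$

**Change of measure.** Define functions of $(s,a)$ by
$$m=(d^\star+d^E)(\pi^\star+\sigma_w),\qquad u=\frac{|\pi^\star-\sigma_w|}{\pi^\star+\sigma_w},\qquad v=\frac{|d^\star-d^E|}{d^\star+d^E}.$$
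We have $Z(s,\pi^\star)=\sum_a(\pi^\star-\sigma_w)(a|s)Z(s,a)$ and $0\le1-\lambda V\le1$. So the left side of (7) differs from $G_{w,f}(\pi^\star)$ by at most $\sum_{s,a}muv|Z|$.

Where $\max\{u,v\}>1/2$, we use $uv|Z|\le1\le16(u^4+v^4)$. Elsewhere $m\le16\rho^\star$, and we use
$$uv|Z|\le\frac\lambda{32}Z^2+\frac8\lambda u^2v^2\le\frac\lambda{32}Z^2+\frac4\lambda(u^4+v^4).$$
Together these give
$$\sum_{s,a}muv|Z|\le\frac\lambda2\Sigma+\frac{16}\lambda\sum_{s,a}m(u^4+v^4).$$
Now $\sum mv^4=2D_4(d^\star,d^E)\le2\kappa$ by (6), and $\sum mu^4\lesssim\kappa$ by (2). The term $\lambda\Sigma/2$ cancels against (7). Thus (3) holds with $\zeta=\lambda+O(\kappa/\lambda)=O(\sqrt\kappa)$.

**Estimation.** Draw $t$ uniformly and let $s$ be the $t$-th state of a fresh demonstration. Reset to $s$ and play $\sigma_w$, obtaining return $R'$. Reset to $s$ again, play a uniform action $a$ and then $\sigma_w$, obtaining return $R$. The rollouts are independent given $s$, so
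$$TA\,(1-\lambda R')\,\big(\pi(a|s)-\sigma_w(a|s)\big)\,R$$
is an unbiased estimate of (5), bounded by $TA$. By Hoeffding's inequality, $O(T^2A^2\epsilon^{-2}\log(2N|\Pi|/\delta))$ repetitions per round suffice. Lemma 3.4 completes the proof. ∎

### A.6 Preliminaries for the Lower Bounds

Actions are $\pm1$, so an action distribution is specified by its mean. Set $b=1/\lceil2/\eta\rceil$, so that $\eta/3\le b\le\eta/2\le1/4$. Taking $C$ large ensures that $M$ is large and $b\ge M^{-1/2}$.

**Checking a match.** Since $(1+b)/(1-b)^2\le e^{4b}$ and $\tanh(2b)\le\eta$, the policy $\pi^\star$ is an $\eta$-match whenever
$$\rho^\star\text{ and }\rho^E\text{ agree pointwise to within a factor }(1+b)/(1-b)^2.\tag{8}$$

**Payout.** Each instance has a hidden phase of length $T_0\le T/2$ that determines an outcome $Y\in\{\pm1\}$. In the remaining layers the state is $Y$, the expert and all policies in $\Pi$ act uniformly, and the reward is $\mathbf 1\{Y=1\}/T$. The expected excess gap of the output $\hat\pi$ is therefore at least $\frac14(\mathbb E_{\pi^\star}Y-\mathbb E_{\hat\pi}Y)$ whenever this quantity is nonnegative. We treat the evaluation of $\hat\pi$ as episode $M+1$, started from the initial distribution.

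**Hiding the state.** We describe the hidden phase through finitely many latent states, with dynamics that depend on a uniformly random key $\theta$. In each layer, partition a fixed set of labels uniformly at random into groups of size $\Lambda$, one group per latent state. Entering a latent state emits a uniform label from its group. The labels are the states of the actual MDP.

The expert remains Markov, and visitation ratios are unchanged. Policies in $\Pi$ will depend only on time, so $\Pi$ and $\mathcal F$ do not depend on the key or the partitions.

At most $q=(M+1)T$ labels are emitted. Given the entire latent and visible history, a new emission repeats an earlier label with probability at most $q/\Lambda$. Otherwise, by symmetry of the partition, it is uniform over the unused labels of its layer. The interaction is thus within total variation $q^2/\Lambda$ of one in which the labels are independent noise.

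We take $\Lambda$ large enough that this error is negligible compared with $b$. We may then assume that **the learner sees only actions and outcomes**, and so chooses all hidden-phase actions of a rollout in advance. A lower bound on average over keys and partitions implies one in the worst case.

### A.7 Proof of Theorem 3.6

We begin with $r=1$. Set
$$L=\lceil96b^{-2}\ln M\rceil,\qquad\gamma=e^{-b^2L/32}\le M^{-3},\qquad B=\Big\lfloor\min\Big\{\frac1b,\frac T{2(L+1)}\Big\}\Big\rfloor.$$
For $C$ large, $B\ge1$.

**Construction.** The key is $\theta\in\{\pm1\}^L$. The hidden phase has $B$ blocks of $L+1$ steps, and every latent state contains a fresh uniform sign $z$.

- At the first step of a block, action $a$ sets a coin $\chi=az$.
- At the $l$-th of the remaining $L$ *lock steps*, action $a$ adds $a(z+\theta_l)/2$ to a counter that starts at zero.
- The block is *passed* if the counter ends at or above $bL/4$. The coin and counter are then erased.

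If block $i$ is failed, $Y$ is drawn with mean $((i-1)b+\chi)/2$. For the rest of the hidden phase the latent state is then just $(Y,z)$. If all blocks are passed, $Y$ is drawn with mean $Bb/2$. These means lie in $[-1,1]$.

Throughout the hidden phase the expert plays with mean $bz$. For $\vartheta\in\{\pm1\}^L$, the policy $\pi_\vartheta$ plays uniformly at coin steps and with mean $b\vartheta_l$ at lock step $l$. Let $\Pi=\{\pi_\vartheta\}$ and $\pi^\star=\pi_\theta$.

**The match.** Under both $\pi_E$ and $\pi^\star$, a counter increment is zero when $z\ne\theta_l$ and is a sign of mean $b$ when $z=\theta_l$. So the counters have the same law under both policies and are independent of the coins. By Hoeffding's inequality, each block is failed with probability at most $\gamma$.

The coins have mean $b$ under the expert and mean $0$ under $\pi^\star$. Given the counters, the current state depends on at most one coin, so $d^E/d^\star\in[1-b,1+b]$. Action probabilities agree to within a factor $(1+b)/(1-b)$, which proves (8). Moreover,
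$$\mathbb E_{\pi^\star}Y\ge Bb/2-2B\gamma.$$

**A null process.** Modify the interaction in two ways. Demonstrations pass every block regardless of their counters. In a rollout, the first block whose coin step is played by the learner is always failed. We claim that the learner's transcript is then independent of $\theta$.

Write the expert's actions as $a=z\xi$, where the signs $\xi$ are independent with mean $b$. The actions are uniform and independent of the $\xi$'s, and the outcome is an independent sign of mean $Bb/2$. So the visible part of a demonstration does not depend on $\theta$. Its coins equal the corresponding $\xi$'s. *Until the demonstration is used for a reset*, they are jointly independent of the key, the transcript, and all lock-step variables.

Now condition on the key and the transcript, and consider the next rollout.

- From the initial distribution, the first coin is unbiased and the first block is failed. So $\mathbb EY=0$.
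- From the coin step of block $i$, suppose the expert played $a$ and the learner plays $a'$. The new coin is $aa'\xi$, so $\mathbb EY=(i-1+aa')b/2$.
- From a lock step of block $i$, the coin has mean $b$ and is independent of whether that block is passed. Failing gives mean $((i-1)b+b)/2=ib/2$. Passing leads to failure in block $i+1$ with an unbiased coin, or to completion if $i=B$. Both also give mean $ib/2$.
- From a payout state, the outcome is already known.

None of these laws depends on $\theta$. The claim follows by induction, and the evaluation episode has $\mathbb EY=0$.

**Coupling.** Run the real and null processes with the same randomness. They agree until a modification overrules a counter. In a demonstration this has probability at most $B\gamma$.

In a null rollout, the planned actions are independent of $\theta$ and of the fresh signs in the first block that the learner plays in full. Given those actions, that block's increments $a_l(z_l+\theta_l)/2$ are independent, centered and bounded by one. They reach a total of $bL/4$ with probability at most $\gamma$.

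The processes therefore differ with probability at most $(M+1)B\gamma$. The expected excess gap is at least
$$\frac B4\Big(\frac b2-2(M+2)\gamma\Big)\ge\frac{Bb}{16}\gtrsim\min\Big\{1,\frac{\eta^3T}{\log M}\Big\}.$$

**No resets.** For $r=0$, use a single block and set $Y=1$ exactly when it is passed. The match is verified as before. In the null process, demonstrations have uniform actions and $Y=1$, while all rollouts have $Y=-1$. The same coupling gives expected excess gap at least $\frac14(2-2(M+2)\gamma)\ge\frac14$. ∎

### A.8 Proof of Theorem 3.8

Set $\ell=\lceil4\log_2M\rceil$, $m=\ell^2/b^2$ and $n=4bm$. Both $m$ and $n/4$ are integers. Let $B$ be the largest odd integer with $B(\ell m+1)\le T/2$. For $C$ large, $B\ge1$ and $B\gtrsim b^2T/\ell^3$.

**Landscapes.** The key is $\theta\in\{\pm1\}^\ell$. Each $\vartheta\in\{\pm1\}^\ell$ has a target $x_\vartheta=(n/4)\vartheta$ in the torus $\mathbb Z_n^\ell$. An offset $U\in\mathbb Z_n^\ell$ divides the torus into $2^\ell$ cells, according to which coordinates satisfy $(x_i+U_i)\bmod n<n/2$. Since $n/4$ and $-n/4$ are antipodal, *every cell contains exactly one target*.

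Draw $U$ uniformly and color the cells with independent uniform signs. Let $\nu$ be the law of the resulting function $\Phi:\mathbb Z_n^\ell\to\{\pm1\}$. It is translation invariant. Define $\nu_\theta$ in the same way, except that the cell containing $x_\theta$ receives a color of mean $b$. Then
$$\nu_\theta(\Phi)=\nu(\Phi)\big(1+b\,\Phi(x_\theta)\big).\tag{9}$$

**Construction.** The hidden phase has $B$ blocks. The latent state consists of a score that starts at zero, a fresh uniform sign $z$, and a function $\Phi$. No position or offset is stored. Each block proceeds as follows.

1. On entry, a fresh $\Phi\sim\nu_\theta$ is drawn.
2. There are $\ell$ groups of $m$ *walking steps*. In group $i$, action $a$ replaces $\Phi$ by $\Phi(\cdot+ae_i)$.
3. At a final *reading step* with action $a$, the score increases by $\Phi(0)$ or by $az$, each with probability $1/2$.

The outcome $Y$ is the sign of the final score.

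The policy $\pi_\vartheta$ plays with mean $b\vartheta_i$ in group $i$, and uniformly at reading steps. Let $\Pi=\{\pi_\vartheta\}$ and $\pi^\star=\pi_\theta$.

Let $p$ be the probability that the total displacement of $\pi^\star$ in a block lies in the cell of $x_\theta$. By reflection symmetry, $p$ does not depend on $\theta$. Before reduction modulo $n$, coordinate $i$ of the displacement has mean $(n/4)\theta_i$ and variance at most $m$. A uniform offset separates two points of $\mathbb Z_n$ at distance $y$ with probability at most $2y/n$. Hence
$$p\ge1-2\ell\sqrt m/n=1/2.$$

The expert walks uniformly, and plays with mean $b(p-2^{-\ell})z$ at reading steps. This rule does not involve $\theta$.

**The match.** By symmetry, a uniform walk ends in the cell of $x_\theta$ with probability $2^{-\ell}$. So under both $\pi_E$ and $\pi^\star$, the score increments are independent signs of mean $bp/2$. The score has the same law under both policies at all times, and $\mathrm{Gap}(\pi^\star)=0$.

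Under either policy, the score, $z$ and the current $\Phi$ are independent. The displacement $X$ so far in the block is independent of the landscape drawn on entry. By (9) and translation invariance, the current $\Phi$ has density
$$1+b\,\mathbb E_X\Phi(x_\theta-X)\in[1-b,1+b]$$
with respect to $\nu$. At every step one of the two policies is uniform, so their action probabilities agree to within a factor $1/(1-b)$. This proves (8).

**The comparator's return.** The expected majority of $B$ independent signs of mean $y$ vanishes at $y=0$ and has derivative
$$B\binom{B-1}{(B-1)/2}2^{-(B-1)}(1-y^2)^{(B-1)/2}.$$
This is always nonnegative, and it is $\Omega(\sqrt B)$ for $0\le y\le(2B)^{-1/2}$. Since $bp/2\ge b/4$, we get $\mathbb E_{\pi^\star}Y\gtrsim\min\{1,b\sqrt B\}$.

**Coupling.** In the null process, draw every landscape from $\nu$. The entire interaction, including all offsets and displacements, is then independent of $\theta$. In the evaluation episode the actions are independent of the fresh landscapes and signs. The score increments are therefore independent and uniform, and $\mathbb EY=0$.

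Obtain the real process from the null one by recoloring the cell of $x_\theta$ in each landscape when it is drawn. However the learner resets, every reading step evaluates some previously drawn landscape at a single displacement. The two transcripts agree until such a displacement falls in the cell of $x_\theta$.

There are at most $(M+1)B$ reading steps, including those in demonstrations. In the null process each one hits the cell of $x_\theta$ with probability $2^{-\ell}$, because its cell contains exactly one target and $\theta$ is independent and uniform. The transcripts thus differ with probability at most $(M+1)B2^{-\ell}\le2M^{-2}$. It follows that $\mathbb E_{\hat\pi}Y\le4M^{-2}$, which is negligible compared with $b\ge M^{-1/2}$.

The expected gap is therefore at least a constant multiple of
$$\min\{1,b\sqrt B\}\gtrsim\min\Big\{1,\frac{\eta^2\sqrt T}{\log^{3/2}M}\Big\}.\qquad∎$$
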